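\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\gbar}{\overline{\gamma}}

\title{The Exact Starvation Factor of Sequentially Individually Rational Ridesharing to a Common Destination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A shared ride is \textit{sequentially individually rational} (SIR) if every pickup leaves every passenger at least as well off as before, counting both fares and detours. Gopalakrishnan, Mukherjee, and Tulabandhula introduced this notion in a model with linear costs and budget-balanced fares, which may be negative. For $n$ passengers traveling to a common destination in a metric space, they studied the \textit{SIR-starvation factor} $\gamma(n)$: the worst-case factor by which the \textit{best} SIR-feasible route lengthens some passenger's trip. When each passenger's cost per unit of detour equals the operating cost per unit of distance, they showed that $\gamma(n)$ lies between $\Omega(\log n)$ and $2\sqrt n$.

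We determine $\gamma(n)$ exactly, for every $n\geq 2$ and all nonnegative detour sensitivities. In the case above,
\[
\gamma(n)=\Big(1-\frac1{8n}\Big)\frac{4^n}{\binom{2n}{n}}-1=\sqrt{\pi n}-1+O(n^{-3/2}).
\]
We also answer their question on the complexity of SIR-feasibility in metric spaces. For any fixed positive rational sensitivity (relative to the operating cost) shared by all passengers, (a)~deciding whether an SIR-feasible route exists is strongly NP-hard in the Euclidean and Manhattan planes, and (b)~for minimizing starvation in the Manhattan plane, an arbitrary SIR-feasible route has asymptotically the best approximation ratio attainable in polynomial time, unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\section{Introduction}

A passenger in a shared ride accepts detours in return for a lower fare. \citet{GMT} proposed that this exchange should be acceptable at each pickup: whenever the vehicle collects someone new, the fares should be revised so that nobody is worse off. They called this requirement sequential individual rationality (SIR), and characterized the \textit{SIR-feasible} routes, on which it can be met by fares that add up to the operating cost. When all passengers share a destination, the characterization gives each pickup a detour allowance. This allowance is a fraction of the new passenger's distance to the destination, and the fraction decreases as the vehicle fills.

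Small detours can accumulate. The \textit{starvation factor} of a route is the largest ratio between the distance that a passenger rides and her direct distance. Suppose that all $n$ passengers value distance at the operating cost. \citet{GMT} proved that every SIR-feasible route then has starvation factor at most $2\sqrt n$, and that a route which drives directly away from the destination reaches this order. An operator would never choose that route, because its reverse is SIR-feasible and has no detours. They therefore defined the SIR-starvation factor $\gamma(n)$ through the \textit{best} SIR-feasible route of each instance. Their lower bound on this quantity is the harmonic number $1+\frac12+\dots+\frac1n$. For passengers who do not mind detours, their bounds are $n$ and $2^n$. In both cases, it remained possible that a good choice of route reduces starvation exponentially.

\textit{This paper determines exactly how much the choice of route can help in the worst case, and shows that making this choice is computationally hard even in the plane.}

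\subsection{Our Contributions}

All our results concern the single dropoff model of \citet{GMT}, which we recall in Section~\ref{sec:model}. It has one uncapacitated vehicle, costs that are linear in distance, and no restriction on the sign of a fare.
\begin{enumerate}[(a)]
\item In Section~\ref{sec:exact}, we give a closed formula for $\gamma(n)$, for every $n\geq2$ and arbitrary, possibly unequal, nonnegative detour sensitivities (Theorem~\ref{thm:main}). The worst case already arises in the Manhattan plane. If every passenger's sensitivity is $\rho$ times the operating cost, the formula compares with the earlier bounds as follows.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|cc|c}
 & Earlier lower bound & Earlier upper bound & Exact value of $\gamma(n)$\\ \hline
$\rho=1$ & $\sum_{j=1}^n 1/j$ & $2\sqrt n$ & $\left(1-\frac1{8n}\right)4^n/\binom{2n}{n}-1$\\
$\rho=0$ & $n$ & $2^n$ & $3\cdot2^{n-2}-1$
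\end{tabular}
\end{center}
For fixed $\rho>0$, the growth rate is $n^{1/(2\rho)}$, so starvation is sublinear precisely when $\rho>\frac12$ (Corollary~\ref{cor:equal}).
\item In Section~\ref{sec:euclid}, we show that the Euclidean plane is almost as bad. There, the best route for $n$ passengers can have a larger starvation factor than any SIR-feasible route for the $n-1$ least sensitive of them, in any metric space (Theorem~\ref{thm:euclid}).
\item In Section~\ref{sec:feas}, we show that deciding whether an SIR-feasible route exists is strongly NP-hard in the Euclidean and Manhattan planes, for each fixed rational common value $\rho>0$ (Theorem~\ref{thm:feas}). \citet{GMT} proved hardness for distances that need not satisfy the triangle inequality, and left the metric case open.
\item In Section~\ref{sec:approx}, for the same sensitivities and in the Manhattan plane, we show that it is NP-hard to distinguish instances whose best starvation factor is at most $1+\varepsilon$ from those where it is at least $(1-\varepsilon)\gamma(n)$, even when an SIR-feasible route is supplied (Theorem~\ref{thm:approx}).
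\end{enumerate}

\subsection{Related Work}

The closest work is that of \citet{GMT}. The model, the characterization of SIR-feasible routes, and the definition of $\gamma(n)$ are theirs, and the earlier bounds above are their Theorems~3--5. We also use two of their ideas: a recursion that limits how fast a route can move away from the destination, and an instance on a ray for which this recursion is tight. Proposition~\ref{prop:worst} is their argument, carried out for general sensitivities and without estimating the resulting product. Our additions are a way to make the outward route the \textit{only} SIR-feasible one, and a matching upper bound that compares a route with its reverse.

\citet{Biswas} study empirically how SIR constraints affect a provider's profit, and \citet{GTM} develop SIR into a broader framework for quality of service. We are not aware of subsequent work that narrows the bounds on $\gamma(n)$ or resolves the metric feasibility question. Detours have also been analyzed in other models. \citet{Lobel} bound the trade-off between detours and the value created by sharing, and \citet{Daganzo} evaluate services that promise a maximum detour. In our setting, the limits on detours come from the fares and depend on the pickup order.

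Our hardness proofs start from Numerical Matching with Target Sums \citep{GJ}. Numerical matching has been used for other problems about ordering visits under deadlines, notably in finite pinwheel scheduling \citep{Kan25,Kan26}, and that use suggested it here.

\section{The Single Dropoff Model}\label{sec:model}

An \textit{instance} consists of a destination $D$ and pickup points $S_1,\dots,S_n\neq D$ in a metric space. Pickup points may coincide. The distance between points $U$ and $V$ is written $UV$. Operating the vehicle costs $\alpha_{op}>0$ per unit of distance, and passenger $i$ incurs a cost of $\alpha_i\geq0$ per unit of detour. Only the \textit{relative sensitivities} $\rho_i=\alpha_i/\alpha_{op}$ matter, and we number the passengers so that
\[
0\leq\rho_1\leq\rho_2\leq\dots\leq\rho_n.
\]
A \textit{route} is a permutation $r$ of the passengers. The vehicle visits $V_j=S_{r(j)}$ for $j=1,\dots,n$, and then $D$. Each passenger keeps her own sensitivity, whatever her position.

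\medskip
\noindent\textbf{SIR-Feasibility:} The \textit{incremental detour} for collecting a passenger at $V$ immediately after one at $U$ is
\[
\delta(U,V)=UV+VD-UD\geq0.
\]
By Theorem~1 and equation~(13) of \citet{GMT}, a route $r$ admits a budget-balanced SIR cost sharing scheme if and only if
\begin{equation}\label{eq:sir}
\delta(V_{j-1},V_j)\leq z_j^r\cdot V_jD\quad\text{for }2\leq j\leq n,
\qquad\text{where }z_j^r=\Big(1+\sum_{k<j}\rho_{r(k)}\Big)^{-1}.
\end{equation}
We use nothing else about fares, so~\eqref{eq:sir} can be read as the definition of an SIR-feasible route.

\medskip
\noindent\textbf{Starvation:} The passenger in position $i$ has starvation factor
\begin{equation}\label{eq:starv}
\gamma_r(i)=\frac{V_iV_{i+1}+\dots+V_{n-1}V_n+V_nD}{V_iD}=1+\frac1{V_iD}\sum_{j>i}\delta(V_{j-1},V_j),
\end{equation}
and the route has starvation factor $\gamma_r=\max_i\gamma_r(i)$.

\begin{definition}
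Fix the sensitivities. For an instance $p$ that has an SIR-feasible route, let $\gamma^*(p)$ be the minimum of $\gamma_r$ over its SIR-feasible routes. The \textit{SIR-starvation factor} is $\gamma(n)=\sup_p\gamma^*(p)$. We write $\gbar(n)$ for the supremum of $\gamma_r$ over all instances and all their SIR-feasible routes.
\end{definition}

\noindent\textbf{Additional Notation:} Let
\[
P_1^r=1,\qquad P_j^r=\prod_{k=2}^j\Big(1-\frac{z_k^r}2\Big)^{-1},\qquad w=\frac1{1+\rho_n}.
\]
We omit the superscript for the sorted order $(1,\dots,n)$. Since this order puts the least sensitive passengers first, $z_j^r\leq z_j$ and $P_j^r\leq P_j$ for every $r$. The sequence $P_j^r$ is strictly increasing, and
\begin{equation}\label{eq:tele}
z_j^rP_j^r=2\,(P_j^r-P_{j-1}^r),\qquad 2\leq j\leq n.
\end{equation}

Three elementary facts about detours will be useful. First,
\begin{equation}\label{eq:rev}
\delta(U,V)=\delta(V,U)+2\,(VD-UD).
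\end{equation}
Second, since $\delta\geq0$ and $z_j^r\leq1$, it follows that
\begin{equation}\label{eq:double}
\text{if }VD>2\,UD\text{, then no SIR-feasible route visits $V$ immediately after $U$.}
\end{equation}
Third, in the Manhattan plane $(\mathbb R^2,\ell_1)$ with $D$ at the origin, points of the nonnegative quadrant satisfy
\begin{equation}\label{eq:l1}
\delta\big((x,y),(x',y')\big)=2(x'-x)^++2(y'-y)^+,
\end{equation}
where $s^+=\max\{s,0\}$.

\noindent\hrulefill
\begin{example}\label{eg:three}
Let $\rho_1=\rho_2=\rho_3=1$. In the Manhattan plane, take $D=(0,0)$, $S_1=(15,30)$, $S_2=(20,40)$, and $S_3=(0,48)$. The direct distances are $45$, $60$, and $48$. The route $(1,2,3)$ is SIR-feasible, because $\delta(S_1,S_2)=30=\frac{60}2$ and $\delta(S_2,S_3)=16=\frac{48}3$.

No other route is. Passenger~3 must be last, since $\delta(S_3,S_1)=30>\frac{45}2$ and $\delta(S_3,S_2)=40>\frac{60}2$. In that position she cannot follow passenger~1, since $\delta(S_1,S_3)=36>\frac{48}3$. So passenger~1 has to ride a distance of $91$, and $\gamma^*(p)=\frac{91}{45}$. The earlier lower bound on $\gamma(3)$ is $\frac{11}6$, and we will see that $\gamma(3)=\frac{93}{45}$.
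\end{example}
\noindent\hrulefill

\section{The SIR-Starvation Factor}\label{sec:starv}

We begin with the worst SIR-feasible route, which is the benchmark for the best one. The proofs for this section are in Appendix~\ref{app:starv}.

\begin{proposition}\label{prop:worst}
On every SIR-feasible route, $\gamma_r(i)\leq2P_n/P_i-1$ for all positions $i$. Moreover, $\gbar(n)=2P_n-1$.
\end{proposition}

\subsection{The Exact Value}\label{sec:exact}

Our main result shows that, in the worst case, choosing the best route saves only a part of the final detour.

\begin{theorem}\label{thm:main}
For every $n\geq2$ and all $0\leq\rho_1\leq\dots\leq\rho_n$,
\begin{equation}\label{eq:main}
\gamma(n)=2P_n-1-\frac{P_n-P_{n-1}}{1+\rho_n}.
\end{equation}
The supremum is approached by instances in the Manhattan plane that have a unique SIR-feasible route. For $n\geq3$, it is not attained in any metric space.
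\end{theorem}

The lower bound generalizes Example~\ref{eg:three}. The first $n-1$ passengers wait on a ray, spaced so that each outward step uses its entire allowance. The last passenger waits just far enough from the ray that the vehicle cannot return to it. She must be collected last, and this determines the rest of the route, from back to front.

For the upper bound, we start from any SIR-feasible route. If its reverse is also SIR-feasible, then one of the two ends no farther from $D$ than it starts, and has a small final detour. If not, then some step has a large detour when reversed, and by~\eqref{eq:rev} that step cannot move outward at the full rate. We show that the resulting loss is never less than the last term of~\eqref{eq:main}.

\begin{corollary}\label{cor:equal}
Suppose that $\rho_i=\rho$ for all $i$, and $n\geq2$.
\begin{enumerate}[(i)]
\item If $\rho=0$, then $\gamma(n)=3\cdot2^{n-2}-1$.
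\item If $\rho=1$, then $\gamma(n)=\left(1-\frac1{8n}\right)4^n/\binom{2n}n-1=\sqrt{\pi n}-1+O(n^{-3/2})$.
\item For fixed $\rho>0$ and $n\to\infty$, with $\Gamma$ denoting Euler's gamma function,
\[
\gamma(n)\sim\gbar(n)\sim\frac{\Gamma(1/(2\rho))}{\Gamma(1/\rho)}\,n^{1/(2\rho)}.
\]
\end{enumerate}
\end{corollary}

\citet{GMT} describe their lower bounds as tight. Those bounds give the starvation factor of the particular route that they construct, but by Corollary~\ref{cor:equal} they do not give the order of $\gamma(n)$.

\subsection{The Euclidean Plane}\label{sec:euclid}

The outward route can also be forced with Euclidean distances, at the price of a smaller final detour.

\begin{theorem}\label{thm:euclid}
For every $n\geq2$ and all $0\leq\rho_1\leq\dots\leq\rho_n$, there is an instance in the Euclidean plane that has a unique SIR-feasible route, whose starvation factor exceeds $2P_{n-1}-1$.
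\end{theorem}

By Proposition~\ref{prop:worst}, $2P_{n-1}-1$ is the value of $\gbar(n-1)$ for passengers $1,\dots,n-1$. In this sense, the freedom to choose the route is worth less than the removal of one passenger. When all $\rho_i=1$, Theorems~\ref{thm:main} and~\ref{thm:euclid} show that the SIR-starvation factor of the Euclidean plane is $\sqrt{\pi n}-1+O(n^{-1/2})$.

\section{Algorithmic Problems in the Plane}\label{sec:alg}

We now turn from the worst instance to a given one. In this section, all passengers have the same relative sensitivity $\rho$, a fixed positive rational number, and coordinates are rational. The proofs are in Appendix~\ref{app:alg}.

\subsection{Deciding SIR-Feasibility is Hard in the Plane}\label{sec:feas}

\begin{definition}
\texttt{SIR-Feasibility} asks whether a given instance has a route that satisfies~\eqref{eq:sir}.
\end{definition}

\begin{theorem}\label{thm:feas}
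For each fixed rational $\rho>0$, \texttt{SIR-Feasibility} is strongly NP-hard in the Euclidean plane and in the Manhattan plane.
\end{theorem}

For $\rho=1$, \citet{GMT} observed that the problem is easy when the pickup points and the destination lie on one line. Our reduction places all but one of the pickup locations on a line that misses the destination. Read backward, a route is then a walk on that line whose maximum jump length grows with the number of points visited. We force this walk to cross a central gap many times. Each crossing uses up one point on either side of the gap, so the walk has to solve a numerical matching problem.

\subsection{Improving on an Arbitrary SIR-Feasible Route is Hard}\label{sec:approx}

To separate the difficulty of optimization from that of feasibility, we include a feasible route in the input.

\begin{definition}
Given an instance $p$ and one of its SIR-feasible routes, \texttt{Min-Starvation} asks for an SIR-feasible route with starvation factor $\gamma^*(p)$.
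\end{definition}

Since $\gamma^*(p)\geq1$, returning the given route is a $\gbar(n)$-approximation. Combining our two constructions shows that even the leading constant of this ratio cannot be improved.

\begin{theorem}\label{thm:approx}
Fix a rational $\rho>0$ and $\varepsilon\in(0,1)$. Given an instance $p$ in the Manhattan plane together with an SIR-feasible route, it is NP-hard to distinguish between
\[
\gamma^*(p)\leq1+\varepsilon\qquad\text{and}\qquad\gamma^*(p)\geq(1-\varepsilon)\,\gbar(n).
\]
Hence, unless $\mathrm P=\mathrm{NP}$, \texttt{Min-Starvation} has no polynomial time algorithm whose approximation ratio is at most $(1-\varepsilon)\gbar(n)$ for all large $n$.
\end{theorem}

For $\rho=1$, the approximation threshold is therefore $(1+o(1))\sqrt{\pi n}$.

\section{Concluding Remarks}

The model allows a passenger's compensation to exceed her original fare, and this matters for large starvation factors. If fares must be nonnegative, then individual rationality alone limits the starvation factor of a passenger with $\rho_i>0$ to $1+1/\rho_i$. Our lower bounds show that, for a fixed common $\rho>0$ and large $n$, there are instances that can be served under SIR only by paying some passenger to ride, whichever route is chosen.

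We have not determined the exact SIR-starvation factor of the Euclidean plane, which Theorems~\ref{thm:main} and~\ref{thm:euclid} locate between $2P_{n-1}-1$ and~\eqref{eq:main}. We also leave open whether Theorem~\ref{thm:approx} holds for Euclidean distances.

\appendix

\section{Proofs from Section~\ref{sec:starv}}\label{app:starv}

We first prove three lemmas. The first is the recursion of \citet{GMT}, with the reverse detour retained.

\begin{lemma}\label{lem:growth}
Let $r$ be SIR-feasible, and let $d_j=V_jD$. For $2\leq j\leq n$,
\[
\frac{d_j}{P_j^r}\leq\Big(1-\frac{\delta(V_j,V_{j-1})}{2d_{j-1}}\Big)\frac{d_{j-1}}{P_{j-1}^r}.
\]
In particular, $d_j/P_j^r$ is nonincreasing in $j$.
\end{lemma}

\begin{proof}
By~\eqref{eq:sir} and~\eqref{eq:rev}, $\delta(V_j,V_{j-1})+2(d_j-d_{j-1})\leq z_j^rd_j$. Equivalently,
\[
(1-z_j^r/2)\,d_j\leq d_{j-1}-\tfrac12\delta(V_j,V_{j-1}).
\]
Now substitute $1-z_j^r/2=P_{j-1}^r/P_j^r$.
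\end{proof}

The second lemma shows that an outward chain is determined by its last passenger.

\begin{lemma}\label{lem:chain}
Let $k\leq n$. Suppose that $S_jD=P_j$ for $j\leq k$, and that $\delta(S_i,S_j)=2(P_j-P_i)$ for $i<j\leq k$.
\begin{enumerate}[(i)]
\item A route that begins with $(1,\dots,k)$ satisfies~\eqref{eq:sir} in positions $2,\dots,k$, and the detours in these positions add up to $2(P_k-1)$.
\item If the first $k$ positions of an SIR-feasible route hold passengers $1,\dots,k$ in some order, with passenger $k$ in position $k$, then the route begins with $(1,\dots,k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part~(i) is immediate from~\eqref{eq:tele}. For~(ii), suppose that the first $j\geq2$ positions hold passengers $1,\dots,j$, with passenger $j$ in position $j$. Then $z_j^r=z_j$, so her predecessor $i<j$ satisfies
\[
2(P_j-P_i)\leq z_jP_j=2(P_j-P_{j-1}).
\]
As $P_1<P_2<\cdots$, this forces $i=j-1$. The claim follows by downward induction on $j$.
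\end{proof}

The third lemma bounds the cost of making a step irreversible. For $2\leq j\leq n$, let
\[
w_j^r=\big(1+\rho_{r(j)}+\dots+\rho_{r(n)}\big)^{-1}.
\]
By~\eqref{eq:sir}, the reverse of $r$ is SIR-feasible if and only if $\delta(V_j,V_{j-1})\leq w_j^r\cdot V_{j-1}D$ for all these $j$.

\begin{lemma}\label{lem:block}
For every route $r$ and $2\leq j\leq n$, we have $w_j^r\,(P_n^r-P_{j-1}^r)\geq w\,(P_n^r-P_{n-1}^r)$.
\end{lemma}

\begin{proof}
For $j=n$, this says that $w_n^r\geq w$, which holds because $\rho_n$ is the largest sensitivity. Otherwise, let $t=n-j\geq1$, let $x=z_n^r/2$, and let $\mu\leq\rho_n$ be the mean of $\rho_{r(j)},\dots,\rho_{r(n-1)}$. The sequence $z_k^r$ is nonincreasing, and $(1-x)^t(1+tx)\leq(1-x^2)^t\leq1$. Hence
\[
\frac{P_{j-1}^r}{P_n^r}=\prod_{k=j}^n\Big(1-\frac{z_k^r}2\Big)\leq(1-x)^{t+1}\leq\frac{1-x}{1+tx}.
\]
Since $P_n^r-P_{n-1}^r=xP_n^r$, it follows that
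\[
\frac{P_n^r-P_{j-1}^r}{P_n^r-P_{n-1}^r}\geq\frac1x\Big(1-\frac{1-x}{1+tx}\Big)=\frac{t+1}{1+tx}.
\]
The definition of $z_n^r$ gives $1/x\geq2+2t\mu\geq1+(t+1)\mu$. Therefore,
\[
\frac{t+1}{1+tx}\geq\frac{1+(t+1)\mu}{1+\mu}=1+\frac{t\mu}{1+\mu}\geq\frac{1+\rho_n+t\mu}{1+\rho_n}\geq\frac{w}{w_j^r}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:worst}}

By~\eqref{eq:starv}, \eqref{eq:sir}, Lemma~\ref{lem:growth}, and~\eqref{eq:tele},
\[
\gamma_r(i)\leq1+\sum_{j>i}z_j^r\frac{d_j}{d_i}\leq1+\sum_{j>i}\frac{z_j^rP_j^r}{P_i^r}=\frac{2P_n^r}{P_i^r}-1\leq\frac{2P_n}{P_i}-1,
\]
where the last step uses $z_j^r\leq z_j$ for $j>i$. Thus $\gbar(n)\leq2P_n-1$. Equality follows from Lemma~\ref{lem:chain}(i) with $k=n$, applied to $D=0$ and $S_j=P_j$ on the real line.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $G$ denote the right hand side of~\eqref{eq:main}. By~\eqref{eq:tele},
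\begin{equation}\label{eq:G}
G=(2-w)P_n+wP_{n-1}-1=2P_{n-1}-1+\Big(1-\frac w2\Big)z_nP_n.
\end{equation}

\noindent\textbf{Lower Bound.} Fix $\theta\in(w/2,1)$. In the Manhattan plane, let $D$ be the origin, and let
\[
S_j=\big(\theta P_j,\,(1-\theta)P_j\big)\quad(1\leq j<n),\qquad S_n=\big(0,\,(1-\theta)P_n\big).
\]
By~\eqref{eq:l1}, Lemma~\ref{lem:chain} applies with $k=n-1$, and for $j<n$,
\[
\delta(S_n,S_j)=2\theta P_j>w\cdot S_jD,\qquad\delta(S_j,S_n)=2(1-\theta)(P_n-P_j).
\]
In any position $i$ after that of passenger $n$, we have $z_i^r\leq w$. The first relation thus shows that passenger $n$ is last on every SIR-feasible route. Her allowance in that position is
\[
z_n(1-\theta)P_n=2(1-\theta)(P_n-P_{n-1}).
\]
By the second relation, she can follow passenger $n-1$ and nobody else. Lemma~\ref{lem:chain} now shows that $(1,\dots,n)$ is SIR-feasible and that no other route is. On this route, passenger~1 has starvation factor
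\[
1+2(P_{n-1}-1)+(1-\theta)z_nP_n,
\]
which tends to $G$ as $\theta$ decreases to $w/2$.

\medskip
\noindent\textbf{Upper Bound.} Consider an instance $p$ in any metric space, with an SIR-feasible route $r$. Since $z_j$ is nonincreasing, $P_n/P_2\leq P_{n-1}$. By Proposition~\ref{prop:worst}, on every SIR-feasible route, all passengers except the first have starvation factor at most $2P_{n-1}-1<G$. It suffices to find an SIR-feasible route whose first passenger has starvation factor at most $G$. We write $d_j=V_jD$ and consider two cases.

\smallskip
\noindent\textbf{Case 1:} \textit{The reverse of $r$ is not SIR-feasible.} Then $\delta(V_j,V_{j-1})>w_j^rd_{j-1}$ for some $j\geq2$. Lemma~\ref{lem:growth} gives $d_k\leq P_k^rd_1$ for $k<j$, and $d_k<(1-w_j^r/2)P_k^rd_1$ for $k\geq j$. Using~\eqref{eq:tele} and then Lemma~\ref{lem:block},
\begin{align*}
\gamma_r(1)\leq1+\sum_{k=2}^nz_k^r\frac{d_k}{d_1}
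&<1+\sum_{k=2}^nz_k^rP_k^r-\frac{w_j^r}2\sum_{k=j}^nz_k^rP_k^r\\
&=2P_n^r-1-w_j^r(P_n^r-P_{j-1}^r)\\
&\leq(2-w)P_n^r+wP_{n-1}^r-1\ \leq\ G.
\end{align*}

\noindent\textbf{Case 2:} \textit{The reverse of $r$ is SIR-feasible.} Exchanging the two routes if necessary, we may assume that $d_n\leq d_1$. Applying Lemma~\ref{lem:growth} to the other positions,
\[
\gamma_r(1)\leq1+\sum_{k=2}^{n-1}z_k^rP_k^r+z_n^r=2P_{n-1}^r-1+z_n^r\leq2P_{n-1}-1+z_n.
\]
As $w\leq z_2$, we have $(1-w/2)P_n\geq(1-z_2/2)P_2=1$, strictly so if $n\geq3$. By~\eqref{eq:G}, $\gamma_r(1)\leq G$, again strictly if $n\geq3$.

\smallskip
Thus $\gamma^*(p)\leq G$ in both cases, and $\gamma^*(p)<G$ when $n\geq3$.\qed

\subsection{Proof of Corollary~\ref{cor:equal}}

By~\eqref{eq:tele} and Theorem~\ref{thm:main}, $\gamma(n)=2P_n(1-wz_n/4)-1$. If $\rho=0$, then $w=z_n=1$ and $P_n=2^{n-1}$, which gives~(i). If $\rho=1$, then $w=\frac12$, $z_n=\frac1n$, and Stirling's formula yields
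\[
2P_n=\prod_{k=1}^n\frac{2k}{2k-1}=\frac{4^n}{\binom{2n}n}=\sqrt{\pi n}\,\Big(1+\frac1{8n}+O(n^{-2})\Big),
\]
which gives~(ii). For fixed $\rho>0$, we have $z_n\to0$ and
\[
2P_n=2\prod_{k=1}^{n-1}\frac{k+1/\rho}{k+1/(2\rho)}=\frac{\Gamma(1/(2\rho))}{\Gamma(1/\rho)}\cdot\frac{\Gamma(n+1/\rho)}{\Gamma(n+1/(2\rho))}.
\]
The last fraction is asymptotic to $n^{1/(2\rho)}$, which gives~(iii).\qed

\subsection{Proof of Theorem~\ref{thm:euclid}}

Let $D$ be the origin, let $S_j=(P_j,0)$ for $j<n$, and let $S_n=\frac13(\cos\phi,\sin\phi)$. As $\phi$ runs from $0$ to $\pi$, the detour $\delta(S_{n-1},S_n)$ moves continuously from $0$ to $\frac23$. Choose $\phi\in(0,\pi)$ at which it equals $z_n/3=z_n\cdot S_nD$.

By~\eqref{eq:double}, passenger $n$ must be last. Since $S_n$ is off the horizontal axis, the function $x\mapsto\|(x,0)-S_n\|_2-x$ is strictly decreasing. Hence $\delta(S_j,S_n)>z_n/3$ for $j<n-1$, and passenger $n$ can follow only passenger $n-1$. By Lemma~\ref{lem:chain}, $(1,\dots,n)$ is the unique SIR-feasible route. Its first passenger has starvation factor $2P_{n-1}-1+z_n/3$.\qed

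\section{Proofs from Section~\ref{sec:alg}}\label{app:alg}

\subsection{Walks on a Line}\label{app:line}

In Numerical Matching with Target Sums, we are given positive integers $a_k,b_k,c_k$ for $1\leq k\leq m$. The question is whether there are permutations $\pi,\pi'$ with $a_{\pi(k)}+b_{\pi'(k)}=c_k$ for all $k$. This problem is NP-complete in the strong sense \citep[problem SP17]{GJ}, so we take the numbers to be given in unary.

We may assume that $m\geq2$, that the $c_k$ are nondecreasing, and that $\sum_k(a_k+b_k)=\sum_kc_k$. The question is then equivalent to asking for permutations with
\begin{equation}\label{eq:match}
a_{\pi(k)}+b_{\pi'(k)}\leq c_k,\qquad1\leq k\leq m.
\end{equation}
We make two changes that preserve the solutions of~\eqref{eq:match}. First, multiply all numbers by $m+1$ and add $k$ to $c_k$. Then add the current value of $c_m$ to every $a_k$ and every $c_k$. After these changes,
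\begin{equation}\label{eq:norm}
c_1<\dots<c_m,\qquad\text{and}\qquad a_k,c_k\geq h:=c_m-c_1+1\quad\text{for all }k.
\end{equation}

\noindent\textbf{Parameters.} Let $C=\max\{c_m,\ \max_ka_k+\max_kb_k\}$. Let $M$ be a polynomially bounded multiple of $4$ with $M/4\geq(4+6/\rho)m^2$, and put
\[
T=Mc_m+\frac M2+2m+1+M(C+1),\qquad L=T^2+\frac1\rho.
\]
Note that $L>2T>T+M(C+1)$.

\medskip
\noindent\textbf{The Points.} We define a multiset $Z$ of real numbers as a union of \textit{groups}. Two of the groups are
\[
A=\{-Ma_k:1\leq k\leq m\}\qquad\text{and}\qquad B=\{L+Mb_k:1\leq k\leq m\}.
\]
The others are \textit{stacks} $K_1,\dots,K_{m+1}$, where $K_k$ consists of copies of a single number $x_k$. Their locations are
\[
x_1=-L,\qquad x_2=2L,\qquad x_{k+1}=x_{k-1}+(-1)^{k+1}(L+Mc_k)\quad(2\leq k\leq m),
\]
and their sizes are determined by
\[
|K_1|+\dots+|K_k|=Mc_k+\frac M2\quad(1\leq k\leq m),\qquad|K_{m+1}|=1.
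\]
From left to right, the groups appear in the order
\[
\dots,\ K_5,\ K_3,\ K_1,\ A,\ B,\ K_2,\ K_4,\ \dots
\]
Let $Z^+$ be $Z$ together with one more group $X$, consisting of $M(C+1)$ copies of $x_{m+1}+(-1)^{m+1}L$. Thus $X$ lies at distance $L$ beyond $K_{m+1}$, and $|Z^+|=T$. Points in the same group or in adjacent groups are at most $L+MC$ apart. All other pairs are at least $2L-MC$ apart.

A \textit{walk} on a multiset is an ordering $y_1,y_2,\dots$ of all its points. Call it \textit{strict} if $|y_{t+1}-y_t|\leq L+t-M/4$ for every $t$, and \textit{loose} if $|y_{t+1}-y_t|\leq L+t+M/4$ for every $t$. Here $t$ is the number of points visited before the jump.

\begin{lemma}\label{lem:line}
\begin{enumerate}[(i)]
\item A strict walk on $Z^+$ exists and can be found in polynomial time.
\item If~\eqref{eq:match} has a solution, then $Z$ has a strict walk, and $Z^+$ has a strict walk that ends in $X$.
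\item If $Z$ has a loose walk, or $Z^+$ has a loose walk that ends in $X\cup K_{m+1}$, then~\eqref{eq:match} has a solution.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Visit all of $X$, and then the remaining points in their order along the line. Every nonzero jump has length at most $L+MC$, and is made with $t\geq M(C+1)$.

\smallskip
(ii) Start in $K_1$, and do the following for $k=1,\dots,m$. Stay in $K_k$ until exactly $m-k$ of its points remain unvisited; this is possible since $|K_k|\geq M>m$. Then move monotonically to $K_{k+1}$. On the way, visit the points $-Ma_{\pi(k)}$ and $L+Mb_{\pi'(k)}$, and one point of each intervening stack. The intervening stacks are $K_1,\dots,K_{k-1}$. So the $m-j$ points left in $K_j$ are used in moves $j+1,\dots,m$, and every point of $Z$ is visited exactly once.

By~\eqref{eq:match}, each jump of the $k$-th move has length at most $L+Mc_k$. It is made with
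\[
t\geq Mc_k+M/2-m^2\geq Mc_k+M/4.
\]
The walk is therefore strict. It ends in $K_{m+1}$, and remains strict if we append $X$.

\smallskip
(iii) Since $L+T+M/4<2L-MC$, a loose walk jumps only within a group or between adjacent groups. In $Z^+$, the single point of $K_{m+1}$ separates $X$ from the rest. A loose walk on $Z^+$ must thus visit one side entirely, then this point, and then the other side. If it ends in $X\cup K_{m+1}$, it begins with a loose walk on $Z$. So it suffices to consider a loose walk on $Z$.

We claim that the stacks are first visited in the order $K_1,K_2,\dots,K_{m+1}$. Call a jump \textit{long} if it joins $A$ and $B$, or joins two different stacks. By~\eqref{eq:norm}, a long jump has length at least $L+Mh$, and so requires $t\geq Mh-M/4$. The number of points outside $K_1$ is only
\[
M(h-1)+2m+1<Mh-M/4.
\]
Hence the walk visits $K_1$ before its first long jump. Until that jump it stays in $K_1\cup A$, so $K_1$ is the first stack visited.

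Now let $2\leq k\leq m$, and consider the first entry into a stack $K_j$ with $j>k$. It comes from $K_{j-2}$, by a jump of length $L+Mc_{j-1}\geq L+Mc_k$. At this jump,
\[
t\geq Mc_k-M/4>Mc_{k-1}+M/2+2m=|A|+|B|+|K_1|+\dots+|K_{k-1}|.
\]
So $K_k$ has already been visited, which proves the claim.

For $1\leq k\leq m$, the stacks $K_k$ and $K_{k+1}$ lie on opposite sides of $A\cup B$. Between the first visits to these two stacks, the walk therefore jumps between a point $-Ma_{\pi(k)}$ of $A$ and a point $L+Mb_{\pi'(k)}$ of $B$. No stack of index greater than $k$ has been visited at that time, so $t\leq Mc_k+M/2+2m$. Consequently,
\[
M\big(a_{\pi(k)}+b_{\pi'(k)}\big)\leq Mc_k+3M/4+2m<M(c_k+1),
\]
and~\eqref{eq:match} holds by integrality. The $m$ chosen jumps are separated in time by visits to stacks, so their endpoints are distinct elements of $A$ and $B$. Thus $\pi$ and $\pi'$ are permutations.
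\end{proof}

\noindent\textbf{From Walks to Routes.} Translate the line, and reflect it if necessary, so that $X$ is at $0$ and $K_{m+1}$ is at $L$. All other points then lie in $[2L,3mL]$, because the total span is
\[
4L+\sum_{k=2}^m(L+Mc_k)\leq2(m+1)L\leq3mL.
\]
Both reductions use $n=T^2+1$ passengers and the unit of length $u=1/(\rho L^2)$. As the sensitivities are equal, $z_j^r=z_j$ for every route. For $1\leq t\leq T$,
\begin{equation}\label{eq:thr}
\frac{z_{n-t+1}}u=\frac{L^2}{L-t+1}=L+t-1+\frac{(t-1)^2}{L-t+1}\in[L+t-1,\ L+t],
\end{equation}
where we used $t(t-1)\leq L$. In particular, $z_n=uL$. Finally, $\xi=3mLu$ satisfies
\begin{equation}\label{eq:xi}
0\leq uy\leq\xi\quad(y\in Z^+),\qquad\xi^2=\frac{9m^2u}\rho\leq Mu\leq z_n\leq1.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:feas}}

Let $D$ be the origin. Place one passenger at $Q(y)$ for each $y\in Z$, and the remaining $n-|Z|$ passengers at $F$, where
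\begin{align*}
Q(y)&=(uy/2,\ 1-uy/2), & F&=(2,2) &&\text{in the Manhattan plane,}\\
Q(y)&=(uy,\ 1), & F&=(0,3) &&\text{in the Euclidean plane.}
\end{align*}
Both constructions have the following properties.
\begin{enumerate}[(1)]
\item A step from $Q(y)$ to $F$ violates~\eqref{eq:sir} in every position.
\item A step from $F$ to $F$, or from $F$ to $Q(y)$, satisfies~\eqref{eq:sir} in every position.
\item A step from $Q(y)$ to $Q(y')$ satisfies~\eqref{eq:sir} in position $j$ if and only if $|y-y'|\leq z_j/u+\eta$, for a number $\eta=\eta(y,y',j)$ with $|\eta|\leq5m^2/\rho$.
\end{enumerate}
In the Manhattan plane, these follow from~\eqref{eq:double} and~\eqref{eq:l1}, with $\eta=0$. Indeed, $Q(y)$ is at distance $1$ from $D$, $FD=4$, $\delta(F,Q(y))=0$, and $\delta(Q(y),Q(y'))=u|y-y'|$.

In the Euclidean plane, let $q(y)=\sqrt{1+u^2y^2}$ be the distance from $Q(y)$ to $D$. By~\eqref{eq:xi}, $2q(y)\leq2\sqrt2<3$, so (1) follows from~\eqref{eq:double}. Property~(2) holds because
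\[
\delta(F,Q(y))=\sqrt{4+u^2y^2}+\sqrt{1+u^2y^2}-3\leq\xi^2\leq z_n.
\]
For~(3), rearranging~\eqref{eq:sir} gives $u\eta=(q(y)-1)-(1-z_j)(q(y')-1)$. Both terms of this difference lie in $[0,\xi^2/2]$, so $|\eta|\leq9m^2/(2\rho)$.

By (1) and (2), a route is SIR-feasible exactly when it collects all passengers at $F$ first, and its steps between the points $Q(y)$ satisfy~\eqref{eq:sir}. List these points in reverse order of pickup as $Q(y_1),Q(y_2),\dots$, so that $Q(y_t)$ is in position $n-t+1$. By~(3), \eqref{eq:thr}, and $1+5m^2/\rho\leq M/4$, the route is SIR-feasible if the walk $y_1,y_2,\dots$ is strict, and only if it is loose. By Lemma~\ref{lem:line}(ii) and~(iii), an SIR-feasible route exists if and only if~\eqref{eq:match} has a solution.

The number of passengers is polynomially bounded. Since $\rho$ is a fixed rational, the coordinates have a polynomially bounded common denominator. Condition~\eqref{eq:sir} is invariant under scaling, so they can be made polynomially bounded integers. This proves strong NP-hardness.\qed

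\subsection{Proof of Theorem~\ref{thm:approx}}

We use the parameters of Appendix~\ref{app:line}, with $M$ also exceeding a constant that depends on $\rho$ and $\varepsilon$. Since $z_n\leq1/(\rho T^2)$ and $\gbar(n)\to\infty$, this constant can be chosen so that
\[
2Tz_n\leq\varepsilon\qquad\text{and}\qquad(1-\varepsilon)\gbar(n)>1+\varepsilon.
\]
Let $N=n-T$ and $\kappa=1/(3m)$. By~\eqref{eq:thr},
\begin{equation}\label{eq:late}
z_j\leq u(L+T)<2uL=2z_n\qquad\text{for }N<j\leq n.
\end{equation}
In the Manhattan plane, with $D$ at the origin, place $N$ \textit{outer} passengers at
\[
S_j=(0,P_j)\quad(1\leq j<N),\qquad S_N=(P_N-P_{N-1},\ P_{N-1}),
\]
and $T$ \textit{inner} passengers at the points $R(y)=\kappa\,(uy/2,\ 1-uy/2)$ for $y\in Z^+$. By~\eqref{eq:l1}, Lemma~\ref{lem:chain} applies with $k=N$, and $\delta(S_j,S_{j-1})=0$ for $2\leq j\leq N$.

Every inner point is at distance $\kappa<\frac12$ from $D$. By~\eqref{eq:double}, an SIR-feasible route collects all outer passengers first. The inner points are scaled copies of the Manhattan points $Q(y)$. As in the previous proof, the steps between them satisfy~\eqref{eq:sir} if their reverse order is a strict walk on $Z^+$, and only if it is a loose walk.

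It remains to examine the step from the outer to the inner passengers. The first coordinate of $R(y)$ is at most $uL/2=z_n/2\leq z_NP_N/2=P_N-P_{N-1}$, and its second coordinate is less than $1$. Hence, by~\eqref{eq:l1},
\begin{equation}\label{eq:entry}
\delta(S_N,R(y))=0,\qquad\delta(S_j,R(y))=\kappa uy\quad(j<N).
\end{equation}
In particular, $(1,\dots,N)$, followed by the reverse of the walk in Lemma~\ref{lem:line}(i), is an SIR-feasible route. We supply it with the instance. Each $P_j$ has $O(n\log n)$ bits, so the construction takes polynomial time.

\smallskip
\noindent\textbf{Case 1:} \textit{\eqref{eq:match} has a solution.} Collect the outer passengers in the order $N,\dots,1$. Then follow the reverse of the strict walk on $Z^+$ from Lemma~\ref{lem:line}(ii). The first inner point is $R(0)$, which is reached with no detour by~\eqref{eq:entry}. This route is SIR-feasible, and by~\eqref{eq:late} its detours add up to at most $2Tz_n\kappa$. Every passenger's direct distance is at least $\kappa$, so $\gamma^*(p)\leq1+2Tz_n\leq1+\varepsilon$.

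\smallskip
\noindent\textbf{Case 2:} \textit{\eqref{eq:match} has no solution.} Consider any SIR-feasible route, and let $R(y)$ be its first inner point. The corresponding loose walk ends at $y$. By Lemma~\ref{lem:line}(iii), $y\notin X\cup K_{m+1}$, so $y\geq2L$. For $j<N$, \eqref{eq:late} and~\eqref{eq:entry} give
\[
\delta(S_j,R(y))\geq2\kappa uL>\kappa z_{N+1}.
\]
Hence passenger $N$ is in position $N$, and by Lemma~\ref{lem:chain}(ii) the route begins with $(1,\dots,N)$. Its starvation factor is at least $2P_N-1$. By~\eqref{eq:late},
\[
\frac{P_N}{P_n}=\prod_{j=N+1}^n\Big(1-\frac{z_j}2\Big)\geq1-Tz_n.
\]
Since $P_n\leq2P_n-1=\gbar(n)$, we conclude that
\[
\gamma^*(p)\geq\gbar(n)-2Tz_nP_n\geq(1-\varepsilon)\gbar(n).
\]

This proves the first statement. For the second, apply it with $\varepsilon/2$ in place of $\varepsilon$. As $(1-\varepsilon)(1+\varepsilon/2)<1-\varepsilon/2$, an algorithm with ratio $(1-\varepsilon)\gbar(n)$ would distinguish the two cases.\qed

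\end{document}
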